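# Unlearning with KL Constraints: A Sharp Duality Theorem for Arbitrary Spaces and Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

KL-constrained unlearning seeks the model closest to a pretrained one among those whose KL divergences to $m$ unwanted distributions exceed given thresholds. Khalafi, Ribeiro and Ding (2026) proved that this nonconvex problem has no duality gap when the distributions are non-atomic and every density is an available model. We remove both requirements. On any measurable space and for any convex model class, the gap is at most $(\mathbf 1^\top\lambda^+-1)_+\log(m+1)$, where $\lambda^+$ is an optimal dual variable for the thresholds raised by $\log(m+1)$. The bound is attained for every $m$ and every value of $\mathbf 1^\top\lambda^+>1$, and it implies the earlier theorem. We also characterize the distributions for which the gap vanishes at all thresholds, and we find the sharp dimension condition for forward KL. For DDPM samplers with universal score classes and bounded differences between reference scores, we prove strong duality at every threshold. With clipping it can fail, and our bound is again sharp.

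## 1 Introduction

A generative model that is asked to forget a concept must move away from that concept while remaining useful. Khalafi, Ribeiro and Ding (2026), henceforth KRD, express this tradeoff as minimizing one KL divergence subject to lower bounds on $m$ others. Their main theorem states that the problem is strongly dual although its feasible set is nonconvex. This justifies solving it by adjusting Lagrange multipliers.

Their proof uses Lyapunov's convexity theorem to splice two densities along a measurable set. It therefore needs a space without atoms and a model class that contains the spliced densities. The first requirement excludes text and other discrete data. The second excludes smooth models, including the outputs of a DDPM sampler with Gaussian noise. KRD pass to diffusion models through an expressivity assumption, which their proof uses to represent every output distribution by a score function.

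We use mixing in place of splicing. A mixture of models has smaller divergences than the corresponding averages, but all $m+1$ divergences drop by the *same* amount. A fixed-point argument lets us anticipate this drop exactly. Our contributions fall into three parts.

**(i) Sharp Duality Bound.** We bound the duality gap on every measurable space and for every convex class (Theorem 1). For a nonconvex class, such as a fixed architecture, a mixture of $m+1$ members achieves the same guarantee. Both the bound and the number $m+1$ are optimal (Theorem 3).

**(ii) Exact Strong Duality.** We give three conditions for a zero gap (Theorem 2), one of which contains Theorem 1 of KRD. For the class of all distributions, we give a necessary and sufficient condition (Theorem 4). For forward KL, we show that $m+1$ points can replace non-atomicity and that $m$ points cannot when $m\ge2$ (Theorem 5).

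**(iii) Diffusion Models.** We prove strong duality over the distributions that a DDPM sampler can actually produce, and we find the sharp gap bound under clipping (Theorem 6).

### 1.1 Summary of the problem formulations

Let $X$ be a measurable space. We write $q_0$ for the pretrained distribution and $q_1,\dots,q_m$ for the distributions to be unlearned. Vector inequalities are coordinatewise, $H$ is Shannon entropy, and
$$\kappa:=\log(m+1).$$

**Reverse KL-Constrained Unlearning.** Put $K_i(p):=D_{\rm KL}(p\,\|\,q_i)$ and $K:=(K_1,\dots,K_m)$. For a model class $\mathcal G$ and thresholds $b\in\mathbb R^m$, the problem is
$$P(b):=\inf\{K_0(p):\ p\in\mathcal G,\ K(p)\ge b\}.\tag{RU}$$
Its Lagrangian is $L(p,\lambda)=K_0(p)+\lambda^\top(b-K(p))$, and its dual value is
$$D(b):=\sup_{\lambda\ge0}\{\lambda^\top b+g(\lambda)\},\qquad g(\lambda):=\inf_{p\in\mathcal G}\{K_0(p)-\lambda^\top K(p)\}.$$
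A maximizer is called an *optimal dual variable at $b$*. We always have $D(b)\le P(b)$, with $\inf\emptyset=+\infty$. We do not assume that (RU) has a solution.

**Forward KL-Constrained Unlearning.** Replacing each $K_i(p)$ by $F_i(p):=D_{\rm KL}(q_i\,\|\,p)$ gives Problem (FU), with values $P_{\rm fw}(b)$ and $D_{\rm fw}(b)$.

**Background on Diffusion Models.** Given a measurable score function $s$, the DDPM sampler draws $x_T\sim\mathcal N(0,I_d)$ and iterates
$$x_{t-1}=\mu_t(x_t;s)+\frac{\sigma_t}{\sqrt{\alpha_t}}z_t,\qquad \mu_t(x;s):=\frac{x+\eta_t s(x,t)}{\sqrt{\alpha_t}}.$$
The $z_t$ are independent standard Gaussians, and $\alpha_t,\eta_t,\sigma_t>0$. We allow the last mean to be clipped to a nonempty closed convex set $C\subseteq\mathbb R^d$:
$$x_0=Y+\sigma z_1,\qquad Y:=\Pi_C(\mu_1(x_1;s)),\qquad \sigma:=\sigma_1/\sqrt{\alpha_1}.\tag{1}$$
Here $\Pi_C$ is Euclidean projection. The sampler in KRD is the case $C=\mathbb R^d$.

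## 2 Unlearning in Distribution Space

### 2.1 Reverse KL-Constrained Unlearning

Our only standing assumption is finiteness, which the proof of KRD also uses.

**Assumption 1 (Admissibility).** $\mathcal G$ is a nonempty subset of $\Delta:=\{p:\ K_i(p)<\infty\text{ for }0\le i\le m\}$.

An *ensemble* consists of finitely many $p_j\in\mathcal G$ with probability weights $w_j$. Its averaged divergences are $\bar K_i:=\sum_jw_jK_i(p_j)$, and its *mixture* is $\sum_jw_jp_j$. Define
$$B:=\{b\in\mathbb R^m:\ \text{some ensemble has }\bar K_i>b_i\text{ for all }i\in[m]\}.$$
This set is open, convex and closed under decreasing coordinates. It contains every strictly feasible $b$. An optimal dual variable exists at each $b\in B$ (Lemma 1).

**Theorem 1 (Duality gap).** *Let $b+\kappa\mathbf 1\in B$. For every $\varepsilon>0$ there is a mixture $p$ of at most $m+1$ members of $\mathcal G$ such that*
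$$K(p)\ge b,\qquad K_0(p)\le\max\{D(b),\ D(b+\kappa\mathbf 1)-\kappa\}+\varepsilon.\tag{2}$$
*If $\mathcal G$ is convex and $\lambda^+$ is any optimal dual variable at $b+\kappa\mathbf 1$, then*
$$0\le P(b)-D(b)\le(\mathbf 1^\top\lambda^+-1)_+\,\log(m+1).\tag{3}$$

For convex $\mathcal G$, shifting the thresholds in (2) also gives
$$P(b-\kappa\mathbf 1)\le D(b)\le P(b)\qquad\text{for all }b\in B.$$
Thus nonconvexity costs at most $\log(m+1)$ nats of separation, whatever the space and the distributions.

The proof is in Appendix B.2, and its idea is as follows. Raise all thresholds by $t\in[0,\kappa]$ and optimize the averaged divergences. This is a linear program in the weights. After a small perturbation, its solution is continuous in $t$ and uses at most $m+1$ models. Mixing these models lowers every divergence by a mutual information $I(t)\in[0,\kappa]$. At a fixed point $I(t)=t$, the drop cancels the raise.

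**Theorem 2 (Strong duality).** *Let $\mathcal G$ be convex. Then $P(b)=D(b)$ under each of the following conditions.*

*(i) $b\in B$, and every optimal dual variable at $b$ satisfies $\mathbf 1^\top\lambda<1$.*

*(ii) $b+\kappa\mathbf 1\in B$, and some optimal dual variable at $b+\kappa\mathbf 1$ satisfies $\mathbf 1^\top\lambda\le1$.*

*(iii) $g(\lambda)=-\infty$ for all $\lambda\ge0$ with $\mathbf 1^\top\lambda>1$. In this case $B=\mathbb R^m$ and $b$ is arbitrary.*

*In each case, every solution of (RU) minimizes $L(\cdot,\lambda^\star)$ over $\mathcal G$ for every optimal dual variable $\lambda^\star$ at $b$.*

Condition (iii) is easy to verify in two settings.

**Corollary 1 (All thresholds).** *Condition (iii) holds in each of the following cases.*

*(a) $\mathcal G=\Delta$, and on some set of positive $q_0$-measure, $q_0$ is non-atomic and absolutely continuous with respect to every $q_i$.*

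*(b) $\mathcal G$ is convex, $\sup_{\mathcal G}K_0=\infty$, and each $q_i$ has a density with respect to $q_0$ that lies in $L^r(q_0)$ for all $r<\infty$.*

Both results are proved in Appendix B.3. In the setting of KRD, the $q_i$ have Lebesgue densities and an admissible model exists. Case (a) then applies to the set where all the densities are positive. This recovers their Theorem 1 and shows that its feasibility assumption and bounded domain are unnecessary.

For general spaces and classes, Theorem 1 cannot be improved.

**Theorem 3 (Sharpness).** *For every $m\ge1$ and $\Lambda>1$, there are positive distributions $q_0,\dots,q_m$ on $m+1$ points and thresholds $b$ with the following properties for $\mathcal G=\Delta$. The vector $b+\kappa\mathbf 1$ is strictly feasible. A single $\lambda$ with $\mathbf 1^\top\lambda=\Lambda$ is optimal at $b+t\mathbf 1$ for all $t\in[0,\kappa]$, and*
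$$P(b)=D(b+\kappa\mathbf 1)-\kappa=D(b)+(\Lambda-1)\log(m+1).$$
*If $\mathcal G$ is instead the class of point masses and $\varepsilon$ is small, no mixture of at most $m$ members satisfies (2).*

The construction is in Appendix B.4. We next decide exactly when the class $\Delta$ has no gap. For an atom $a$ of $q_0$, put
$$\ell_i(a):=-\log q_i(a),\qquad \ell:=(\ell_1,\dots,\ell_m),\qquad G_\lambda(a):=\ell_0(a)-\lambda^\top\ell(a).$$
Let $\Omega:=\{\lambda\ge0:\ \mathbf 1^\top\lambda>1,\ g(\lambda)>-\infty\}$.

**Theorem 4 (Characterization).** *Let $q_0,\dots,q_m$ be mutually absolutely continuous and let $\mathcal G=\Delta$. For $\lambda\ge0$ with $\mathbf 1^\top\lambda>1$, we have $g(\lambda)=\inf_aG_\lambda(a)$ if $q_0$ is purely atomic, and $g(\lambda)=-\infty$ otherwise. The following are equivalent.*

*(a) $P(b)=D(b)$ for every $b\in B$.*

*(b) Either $\Omega=\emptyset$, or a single atom minimizes $G_\lambda$ for all $\lambda\in\Omega$.*

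We prove this in Appendix B.5. In (a), an infeasible $b\in B$ counts as a gap.

On a finite alphabet with positive $q_i$, the closure of $\Omega$ is $\operatorname{conv}\{e_1,\dots,e_m\}+\mathbb R^m_+$. Testing its vertices and rays shows that (b) holds exactly when one symbol minimizes all $2m$ functions $q_i$ and $q_i/q_0$, $i\in[m]$. Every other finite instance has a gap at some threshold.

### 2.2 Forward KL-Constrained Unlearning

For forward KL, geometric mixtures take the place of mixtures.

**Assumption 2 (Tilting).** $\mathcal G$ is nonempty, and $F_0,\dots,F_m$ are finite on it. It is closed under normalized geometric mixtures $p\propto\prod_jp_j^{w_j}$. It is also closed under the tilts $p\mapsto e^vp/\mathbb E_pe^v$ for $v\in\operatorname{span}(v_1,\dots,v_m)$, where the $v_k$ are bounded and $1,v_1,\dots,v_m$ are linearly independent in $L^\infty(q_0)$.

**Theorem 5 (Strong duality).** *Under Assumption 2 in place of Assumption 1, $P_{\rm fw}(b)=D_{\rm fw}(b)$ for every $b\in\mathbb R^m$, and the dual is attained. For every $m\ge2$, this fails with $m-1$ tilting directions: on $m$ points, the class of all positive distributions can have arbitrarily large gaps at strictly feasible thresholds.*

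The proof is in Appendix B.6. The class of all models with finite $F_i$, if nonempty, satisfies Assumption 2 whenever $q_0$ charges $m+1$ disjoint sets. One takes the indicators of $m$ of them. Hence Theorem 5 contains the strong duality in Theorem 2 of KRD. It also applies to exponential families with only $m$ parameters.

## 3 Unlearning for Diffusion Models

Let $q_i$ be the law of $x_0$ in (1) under a score function $s_i$. Let $\mathcal G$ consist of the laws of $x_0$ as $s$ ranges over a class $\mathcal S$. All these laws have densities bounded by $(2\pi\sigma^2)^{-d/2}$, so no score class can represent, or even approximate in total variation, every density. We assume only the following. Write $\mathcal P_2(C)$ for the laws on $C$ with finite second moment.

**Assumption 3 (Approximation).** The laws of $Y$ in (1), for $s\in\mathcal S$, form a dense subset of $\mathcal P_2(C)$ in the Wasserstein distance $W_2$.

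This holds, for example, when the maps $s(\cdot,t)$ are separate one-hidden-layer sigmoid networks of arbitrary width (Appendix C.1).

**Theorem 6 (Duality for DDPM samplers).** *Let Assumption 3 hold.*

*(i) Assumption 1, the bound (3), and Theorem 2 hold for $\mathcal G$, although $\mathcal G$ need not be convex.*

*(ii) If $C=\mathbb R^d$ and every $s_i-s_0$ is bounded, then $P(b)=D(b)$ for all $b\in\mathbb R^m$.*

*(iii) Let $d=m$, let $C$ be a regular simplex inscribed in the unit sphere, and let $\Lambda>1$. For all small $\sigma$, there are scores $s_0,\dots,s_m$ and strictly feasible thresholds $b$ such that (3) applies with $\mathbf 1^\top\lambda^+=\Lambda$, and*
$$P(b)-D(b)\longrightarrow(\Lambda-1)\log(m+1)\qquad\text{as }\sigma\to0.$$

The proof is in Appendix C.2. The hypothesis in (ii) holds for the exact scores of data distributions with bounded support. Indeed, by Tweedie's formula, two such scores differ at each time by a fixed multiple of a difference of posterior means.

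Part (ii) therefore gives the conclusion of Theorem 4 of KRD for a single score network, at any number of steps and any positive noise levels. Part (iii) shows that universal approximation alone does not suffice. For $m=1$, its counterexample is ordinary clipping to $[-1,1]$.

## 4 Conclusion

The nonconvexity of reverse KL-constrained unlearning is carried by one scalar, the information lost in mixing. Controlling this scalar yields a sharp duality bound for all convex classes, a characterization of strong duality, and guarantees for DDPM samplers.

**Limitations.** Our results concern population divergences and provide no sample complexity or training guarantees. For a fixed architecture, the feasible model in Theorem 1 is a mixture and may lie outside the class. Theorem 6 requires positive sampling noise. We report no experiments.

## Appendix A. Related Work

**Diffusion models under constraints.** The closest work is KRD, from which we take Problems (RU) and (FU). Their formulation generalizes concept erasure (Gandikota et al., 2023). They also identified $\mathbf 1^\top\lambda=1$ as the point where the explicit Lagrangian minimizer degenerates. The earlier composition and alignment problems of Khalafi et al. (2025) are convex in distribution space.

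**Duality without convexity.** Lyapunov's theorem gives strong duality for non-atomic problems over classes closed under splicing (Chamon et al., 2023; Kalogerias and Pougkakiotis, 2022). It transfers to dense subclasses, as used by Rahimi et al. (2026). Finite alphabets and Gaussian-smoothed densities satisfy neither set of hypotheses. Aubin and Ekeland (1976) bound the gap of separable problems through the nonconvexity of their summands.

**Origins of the proof techniques.** Lemma 1 is standard convex analysis, and Lemma 2 is the classical compensation identity (Topsøe, 1979). Reducing an ensemble to $m+1$ members by linear programming appears in Cotter et al. (2019). Their constraints are averages, so mixing loses nothing there. Searching the edges of a polytope to meet a reverse convex constraint goes back to Hillestad and Jacobsen (1980). Theorem 5 adapts the free-direction argument for quadratic programs with a common Hessian (Beck, 2007; Wang and Xia, 2015). The continuity argument in Appendix C.2 is a qualitative form of Wasserstein continuity of entropy (Polyanskiy and Wu, 2016).

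## Appendix B. Proofs in Section 2

### B.1 Two lemmas

Let $V(b)$ be the infimum of $\bar K_0$ over ensembles with $\bar K\ge b$.

**Lemma 1 (Averaged problem).** *On $B$, we have $V=D$, and this function is finite, convex and continuous. At each $b\in B$, $V$ has a subgradient, and every subgradient is an optimal dual variable. For any $b\in\mathbb R^m$ with $D(b)<\infty$, we have $b-\varepsilon\mathbf 1\in B$ for all $\varepsilon>0$.*

*Proof.* The function $V$ is convex, nondecreasing and nonnegative, and it is finite on the open set $B$. So it is continuous there and has subgradients, all nonnegative. Averaging the definition of $g$ gives $D\le V$. If $\lambda$ is a subgradient at $b$, then every $p\in\mathcal G$ satisfies
$$K_0(p)\ge V(K(p))\ge V(b)+\lambda^\top(K(p)-b).$$
Hence $\lambda^\top b+g(\lambda)\ge V(b)$, which proves the first two claims.

Suppose $b-\varepsilon\mathbf 1\notin B$. Separation gives $\lambda\neq0$ with $\lambda^\top y\le\lambda^\top(b-\varepsilon\mathbf 1)$ for all $y\in B$. Since $B$ is closed under decreasing coordinates, $\lambda\ge0$. Each $K(p)$ lies in the closure of $B$, so $\tau\lambda^\top b+g(\tau\lambda)\ge\tau\varepsilon\mathbf 1^\top\lambda$ for $\tau>0$. Thus $D(b)=\infty$. ∎

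The proof uses only that the functionals are finite and nonnegative, so it also applies to (FU).

**Lemma 2 (Compensation).** *For an ensemble with mixture $\bar p$, let $I(w):=\sum_{j:w_j>0}w_jD_{\rm KL}(p_j\,\|\,\bar p)$. Then*
$$K_i(\bar p)=\bar K_i-I(w)\quad(0\le i\le m),\qquad 0\le I(w)\le H(w).$$
*For fixed members, $I$ is continuous in $w$.*

*Proof.* If $w_j>0$, then $dp_j/d\bar p\le1/w_j$, which gives $I(w)\le H(w)$. Integrate
$$\log\frac{dp_j}{dq_i}=\log\frac{dp_j}{d\bar p}+\log\frac{d\bar p}{dq_i}$$
against $w_jp_j$ and sum over $j$ to obtain the identity.

For continuity, put $\mu=\sum_jp_j$, $f_j=dp_j/d\mu\in[0,1]$ and $\psi(u)=u\log u$. Then
$$I(w)=\int\Big[\sum_jw_j\psi(f_j)-\psi\Big(\sum_jw_jf_j\Big)\Big]d\mu,$$
and bounded convergence applies. ∎

### B.2 Proof of Theorem 1

Fix $\eta>0$. By Lemma 1, there are $\eta$-optimal ensembles for $V(b)=D(b)$ and for $V(b+\kappa\mathbf 1)=D(b+\kappa\mathbf 1)$. Let $p_1,\dots,p_N$ list the members of both. For $t\in[0,\kappa]$, define the nonempty polytope
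$$W_t:=\Big\{w\in\mathbb R^N_+:\ \sum_jw_j=1,\ \ \sum_jw_jK(p_j)\ge b+t\mathbf 1\Big\}.$$

**Sparse optimizers.** Every edge of $W_t$ is parallel to the one-dimensional common kernel of some of the constraint normals. These normals do not depend on $t$, so only finitely many edge directions occur. Choose $c\in\mathbb R^N$ orthogonal to none of them, with $|c_j-K_0(p_j)|\le\eta$ for all $j$.

Then $c^\top w$ has a unique minimizer $w(t)$ on $W_t$, and this minimizer is a vertex. A vertex has $N$ linearly independent active constraints, of which at least $N-m-1$ have the form $w_j=0$. So $w(t)$ has at most $m+1$ nonzero entries.

**Continuity.** The value $v(t):=c^\top w(t)$ is finite and convex on $[0,\kappa]$, hence upper semicontinuous. Suppose $t_k\to t$ and $w(t_k)\to w'$. Then $w'\in W_t$ and $c^\top w'=\lim v(t_k)\le v(t)$, so $w'=w(t)$. By compactness, $w(\cdot)$ is continuous.

**Fixed point.** By Lemma 2, $t\mapsto I(w(t))$ maps $[0,\kappa]$ continuously into itself. Choose $t$ with $I(w(t))=t$, and let $p=\sum_jw_j(t)p_j$. Lemma 2 gives $K(p)\ge b+t\mathbf 1-t\mathbf 1=b$. By convexity of $v(t)-t$,
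$$\begin{aligned}K_0(p)&\le v(t)-t+\eta\le\max\{v(0),\,v(\kappa)-\kappa\}+\eta\\&\le\max\{D(b),\,D(b+\kappa\mathbf 1)-\kappa\}+3\eta.\end{aligned}$$
This proves (2).

If $\mathcal G$ is convex, then $p\in\mathcal G$. The bound (3) now follows from
$$D(b)\ge(\lambda^+)^\top b+g(\lambda^+)=D(b+\kappa\mathbf 1)-\kappa\,\mathbf 1^\top\lambda^+.\qquad∎$$

### B.3 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* (i) Let $\varphi(t):=D(b+t\mathbf 1)$. The directional derivative of $V$ at $b\in B$ is a maximum over subgradients (Rockafellar, 1970, Theorem 23.4). So some optimal dual variable $\lambda$ has $\Lambda:=\mathbf 1^\top\lambda=\varphi'_+(0)$. We use the hypothesis only through $\varphi'_+(0)<1$.

For small $\delta>0$, take an ensemble with $\bar K\ge b+\delta\mathbf 1$ and $\bar K_0\le\varphi(\delta)+\delta^2$. Its mixture $\bar p$ lies in $\mathcal G$, so Lemma 2 gives
$$\varphi(0)\le L(\bar p,\lambda)\le\varphi(\delta)+\delta^2-I+\Lambda(I-\delta).$$
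Therefore
$$(1-\Lambda)I\le\varphi(\delta)-\varphi(0)-\Lambda\delta+\delta^2=o(\delta).$$
For small $\delta$ we get $I\le\delta$. Then $\bar p$ is feasible at $b$, and $P(b)\le\varphi(\delta)+\delta^2\to D(b)$.

(ii) This is immediate from (3).

(iii) Fix $p\in\mathcal G$. For every $b$,
$$D(b)\le\max\{L(p,\lambda):\ \lambda\ge0,\ \mathbf 1^\top\lambda\le1\}<\infty.$$
Lemma 1 gives $B=\mathbb R^m$. Every optimal dual variable has $\mathbf 1^\top\lambda\le1$, so (ii) applies.

Finally, a solution $p^\star$ satisfies $D(b)\le L(p^\star,\lambda^\star)\le K_0(p^\star)=D(b)$. ∎

*Proof of Corollary 1.* It suffices to find $p_k\in\mathcal G$ with $K_0(p_k)\to\infty$ and $\liminf_k K_i(p_k)/K_0(p_k)\ge1$ for all $i$. Then $K_0(p_k)-\lambda^\top K(p_k)\to-\infty$ whenever $\mathbf 1^\top\lambda>1$.

(a) Shrink the given set so that it still has positive measure and $|\log(dq_0/dq_i)|\le M$ on it for all $i$. Choose subsets $E_k$ with $0<q_0(E_k)\to0$, and put $p_k=q_0(\cdot\mid E_k)$. Then $K_0(p_k)=-\log q_0(E_k)$ and $|K_i(p_k)-K_0(p_k)|\le M$.

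(b) Let $\rho_i=dq_i/dq_0$. For $p\in\mathcal G$ and $r>1$, Jensen's inequality gives
$$r\big(K_0(p)-K_i(p)\big)-K_0(p)=\mathbb E_p\log\frac{\rho_i^r}{dp/dq_0}\le\log\mathbb E_{q_0}\rho_i^r<\infty.$$
Along any sequence with $K_0\to\infty$, it follows that $\liminf K_i/K_0\ge1-1/r$. Let $r\to\infty$. ∎

### B.4 Proof of Theorem 3

Let $n=m+1$, $X=\{0,\dots,m\}$, $A=3m^2n$ and $A'=\Lambda A/m$. With normalizing constants $c$ and $c_0$, define
$$q_i(x)=e^{-c-A\,\mathbb 1[x=i]}\quad(i\in[m]),\qquad q_0(x)=e^{-c_0-A'\,\mathbb 1[x\ne0]}.$$
Then
$$K_i(p)=c+Ap(i)-H(p),\qquad K_0(p)=c_0+A'\sum_{i\ge1}p(i)-H(p).$$
Set $b_i=c+A/n-\kappa$ and $\lambda=(\Lambda/m)\mathbf 1$. The uniform distribution on $[m]$ is strictly feasible at $b+\kappa\mathbf 1$, because $A/m-A/n=3m>\log m$.

**Dual value.** We have $K_0(p)-\lambda^\top K(p)=c_0-\Lambda c+(\Lambda-1)H(p)$, so $g(\lambda)=c_0-\Lambda c$.

For $t\in[0,\kappa]$, give the point mass at each $i\in[m]$ the weight $1/n-(\kappa-t)/A\in(0,1/n]$. Give the remaining weight to the point mass at $0$. This ensemble has $\bar K=b+t\mathbf 1$ and $\bar K_0=\lambda^\top(b+t\mathbf 1)+g(\lambda)$. Hence $\lambda$ is optimal and
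$$D(b+t\mathbf 1)=c_0+\Lambda(A/n-\kappa+t).$$

**Primal value.** The uniform distribution $u$ on $X$ is feasible at $b$, and $K_0(u)=D(b+\kappa\mathbf 1)-\kappa$. Let $p$ be any feasible distribution. Put $z=p-u$ and $\delta=\kappa-H(p)=D_{\rm KL}(p\,\|\,u)$. Then
$$z_i\ge-\delta/A\quad(i\in[m]),\qquad K_0(p)-K_0(u)=-A'z_0+\delta.$$

Suppose $z_0>0$. All negative entries of $z$ then have indices in $[m]$, so $\|z\|_1\le2m\delta/A$. Bounding KL by the $\chi^2$ divergence gives
$$\delta\le n\|z\|_2^2\le n\|z\|_1\le\frac{2mn}{A}\,\delta\le\frac23\,\delta.$$
Thus $\delta=0$ and $z=0$, a contradiction. So $z_0\le0$, and $P(b)=K_0(u)$.

**Number of members.** For the class of point masses, the computation of $D$ is unchanged, and $b+\kappa\mathbf 1\in B$ still holds. A feasible mixture has $p(i)\ge1/n-\kappa/A>0$ for all $i\in[m]$. If it has at most $m$ members, then $p(0)=0$, and so $K_0(p)\ge K_0(u)+A'/n$. This violates (2) for $\varepsilon<A'/n$. ∎

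### B.5 Proof of Theorem 4

If $q_0$ is not purely atomic, Corollary 1(a) gives $\Omega=\emptyset$. Otherwise every $p\in\Delta$ has the form $\sum_ap_a\delta_a$ with $\delta_a:=q_0(\cdot\mid a)$. The series for the $K_i(p)$ converge absolutely, so
$$K_0(p)-\lambda^\top K(p)=\sum_ap_a\Big[G_\lambda(a)+(\mathbf 1^\top\lambda-1)\log\frac1{p_a}\Big].\tag{4}$$
This proves the formula for $g$.

If $\Omega=\emptyset$, both (a) and (b) hold, by Theorem 2(iii). Assume from now on that $\Omega\ne\emptyset$. Let $\Gamma:=\{\lambda\ge0:g(\lambda)>-\infty\}$, which is convex.

**(b) implies (a).** Let $a$ be the common minimizer, and put $z_0=\ell_0(a)$ and $z=\ell(a)$. Fix $b\in B$ and $\varepsilon>0$.

*Step 1: choosing a shift.* The affine function $h(\lambda):=z_0+\lambda^\top(b-z)$ equals $\lambda^\top b+g(\lambda)$ on $\Omega$, so it is at most $D(b)$ there. By continuity along segments, $h\le D(b)$ on $\Gamma\cap\{\mathbf 1^\top\lambda\ge1\}$. Any point of $\Omega$ is a Slater point for the constraint $\mathbf 1^\top\lambda\ge1$. Convex duality therefore gives $t\ge0$ with
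$$h(\lambda)+t(\mathbf 1^\top\lambda-1)\le D(b)\qquad\text{for all }\lambda\in\Gamma.$$
Equivalently, $\lambda^\top v\le v_0$ on $\Gamma$, where $v:=b+t\mathbf 1-z$ and $v_0:=D(b)+t-z_0$.

*Step 2: approaching the shifted thresholds.* Since $g(\lambda)\le z_0-\lambda^\top z$, Step 1 gives $D(z+v/\theta)\le z_0+v_0/\theta$ for $\theta\in(0,1)$. By Lemma 1 and monotonicity of $D$, some ensemble has
$$\bar K\ge z+v/\theta-\mathbf 1,\qquad \bar K_0\le z_0+v_0/\theta+1.$$
By Carathéodory's theorem, we may take it to have at most $m+2$ members.

Give this ensemble total weight $\theta$, and give $\delta_a$ weight $1-\theta$. The resulting weights have entropy at most $H(\theta,1-\theta)+\theta\log(m+2)$, which tends to $0$ with $\theta$. By Lemma 2, for small $\theta$ the mixture $p'$ satisfies
$$K_0(p')\le D(b)+t+\varepsilon,\qquad K(p')\ge b+(t-\varepsilon)\mathbf 1.$$

*Step 3: removing the shift.* Define
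$$R_i(p):=K_0(p)-K_i(p)+b_i,\qquad S(p):=\min_{i\in[m]}\big(K_i(p)-b_i\big).$$
By Lemma 2, each $R_i$ is affine, and $S$ is continuous along segments. Let $p''$ be the mixture of an $\varepsilon$-optimal ensemble for $V(b)$. Then $K_0(p'')\le D(b)+\varepsilon$. Moreover, $R_i\le D(b)+2\varepsilon$ at both $p'$ and $p''$, hence on the segment between them.

If $S(p'')\ge-\varepsilon$, take $p=p''$. Otherwise, since $S(p')\ge-\varepsilon$, some $p$ on the segment has $S(p)=-\varepsilon$. For an index $i$ attaining this minimum, $K_0(p)=R_i(p)-\varepsilon\le D(b)+\varepsilon$.

In both cases $P(b-\varepsilon\mathbf 1)\le D(b)+\varepsilon$. Apply this at $b+\varepsilon\mathbf 1$, which lies in $B$ for small $\varepsilon$, and let $\varepsilon\to0$. Continuity of $D$ gives (a).

**(a) implies (b).** Let $\mathcal I$ be the set of indices $i$ such that $\lambda_i>0$ for some $\lambda\in\Gamma$, and put $\mathcal I_0=\mathcal I\cup\{0\}$. Because $K\ge0$, the set $\Gamma$ is closed under decreasing coordinates within $\mathbb R^m_+$. It therefore has nonempty interior in $\mathbb R^{\mathcal I}$. The interior $\Omega^\circ$ of $\Omega$ in $\mathbb R^{\mathcal I}$ is then convex and dense in $\Omega$.

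Fix $\lambda\in\Omega^\circ$, and put $r(a):=G_\lambda(a)-g(\lambda)\ge0$.

*Step 1: finitely many minimizers.* For $i\in\mathcal I$ and small $\eta>0$, we have $G_\lambda(a)-\eta\ell_i(a)\ge g(\lambda+\eta e_i)>-\infty$. Together with $\ell_0=G_\lambda+\lambda^\top\ell$, this gives a constant $c_1$ such that
$$0\le\ell_i(a)\le c_1(1+r(a))\qquad\text{for all }a\text{ and all }i\in\mathcal I_0.$$
Since $\sum_ae^{-\ell_0(a)}=1$, every sublevel set of $r$ is finite. Thus $M:=\{a:r(a)=0\}$ is finite and nonempty. There are also constants $\rho,c_2>0$ with
$$r(a)\ge\rho,\qquad \ell_i(a)\le c_2\,r(a)\qquad(a\notin M,\ i\in\mathcal I_0).\tag{5}$$

*Step 2: the minimizers agree.* Let $(y_0,y)$ be a convex combination of the vectors $(\ell_0(a),\ell(a))$, $a\in M$. Then $y-\mathbf 1/k\in B$ and $D(y-\mathbf 1/k)\le y_0$ for every $k\ge1$. By (a), there are $p^k\in\Delta$ with
$$K(p^k)\ge y-\mathbf 1/k,\qquad K_0(p^k)\le y_0+1/k.$$
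We also have $K_0(p^k)-\lambda^\top K(p^k)\ge g(\lambda)=y_0-\lambda^\top y$, and $\lambda_i>0$ on $\mathcal I$. Hence $K_i(p^k)\to y_i$ for $i\in\mathcal I_0$. By (4),
$$\sum_ap^k_a\,r(a)+(\mathbf 1^\top\lambda-1)H(p^k)\to0.$$

By (5), the mass of $p^k$ outside $M$ tends to zero, as does $\sum_{a\notin M}p_a^k\ell_i(a)$ for $i\in\mathcal I_0$. Since $H(p)\ge-\log\max_ap_a$, some subsequence has $p^k_a\to1$ for a fixed $a\in M$. Along it, $K_i(p^k)\to\ell_i(a)$. Thus $y_i=\ell_i(a)$ for all $i\in\mathcal I_0$.

We have shown that the finite set $\{(\ell_i(a))_{i\in\mathcal I_0}:a\in M\}$ is convex. It is therefore a single point.

*Step 3: one atom works everywhere.* Let $\lambda'\in\mathbb R^{\mathcal I}$ be close to $\lambda$. By (5), $G_{\lambda'}(a)\ge g(\lambda)+\rho/2$ for all $a\notin M$. On $M$, the values $G_{\lambda'}(a)$ coincide and are close to $g(\lambda)$. So $g(\lambda')=G_{\lambda'}(a)$ for $a\in M$.

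Thus $g$ is locally affine on the connected set $\Omega^\circ$, hence affine there. It follows that $g(\lambda')=G_{\lambda'}(a)$ throughout $\Omega^\circ$ for one atom $a$. As an infimum of affine functions, $g$ is upper semicontinuous. So $g(\lambda')\ge G_{\lambda'}(a)$ on all of $\Omega$, which proves (b). ∎

### B.6 Proof of Theorem 5

Take an ensemble with averaged divergences $\bar F_i$ and densities $f_j$ with respect to $\mu=\sum_jp_j$. Put $Z=\int\prod_jf_j^{w_j}d\mu$. The AM–GM inequality gives $Z\le1$. Since $q_0\ll p_j$ for all $j$, we have $Z>0$. The geometric mixture $\bar p\in\mathcal G$ satisfies
$$F_i(\bar p)=\bar F_i+\log Z\qquad(0\le i\le m).$$

Choose a nonzero $v\in\operatorname{span}(v_1,\dots,v_m)$ that solves the $m-1$ linear equations $\mathbb E_{q_i}v=\mathbb E_{q_0}v$ for $1\le i<m$. Choose its sign so that $\mathbb E_{q_m}v\le\mathbb E_{q_0}v$. Subtracting a constant does not change a tilt, so we may assume $\mathbb E_{q_0}v=0$.

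The function $v$ is not $q_0$-almost surely constant, so $q_0(v>0)>0$ and hence $\bar p(v>0)>0$. The continuous function $A(\tau):=\log\mathbb E_{\bar p}e^{\tau v}$ therefore has $A(0)=0$ and tends to infinity as $\tau\to\infty$. The tilt $p_\tau\propto e^{\tau v}\bar p$ satisfies
$$F_i(p_\tau)=\bar F_i+\log Z+A(\tau)-\tau\,\mathbb E_{q_i}v.$$

Letting $\tau\to\infty$ shows that every $b$ is strictly feasible. Choosing $\tau\ge0$ with $A(\tau)=-\log Z$ gives $F_0(p_\tau)=\bar F_0$ and $F_i(p_\tau)\ge\bar F_i$ for $i\in[m]$. Every ensemble is thus matched by a single model, and Lemma 1 gives strong duality and dual attainment.

For sharpness, let $X=[m]$ with $m\ge2$. Let $q_0$ be uniform and let $q_i=(q_0+\delta_i)/2$. Put $u_i=-\log(m\,p(i))$ and $c=D_{\rm KL}(q_1\,\|\,q_0)$. Then
$$F_0(p)=\frac1m\sum_iu_i,\qquad F_i(p)=c+\tfrac12F_0(p)+\tfrac12u_i.$$
Take $b=(c+\beta)\mathbf 1$ with $\beta>0$. It is strictly feasible, because $u_i\ge-\log m$ and $F_0$ is unbounded.

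Every $p$ has some $u_i\le0$, so $P_{\rm fw}(b)\ge2\beta$. On the other hand, choose $p$ with $F_0(p)=\beta$. The uniform ensemble of its cyclic shifts has $\bar F_0=\beta$ and $\bar F_i=c+\beta$. Hence $D_{\rm fw}(b)\le\beta$, and the gap is at least $\beta$. ∎

## Appendix C. Proofs in Section 3

### C.1 Networks satisfy Assumption 3

One-hidden-layer sigmoid networks are dense in $L^2(\pi)$ for every finite measure $\pi$ on $\mathbb R^d$ (Hornik, 1991). Each network is bounded, so all iterates of the sampler have finite second moments.

Fix the networks at times $t\ge2$, and let $\pi$ be the law of $x_1$. It has a density, so every $\nu\in\mathcal P_2(C)$ is the law of $f(x_1)$ for some measurable $C$-valued $f\in L^2(\pi)$. Choose networks $s^k(\cdot,1)$ converging to $(\sqrt{\alpha_1}f-\mathrm{id})/\eta_1$ in $L^2(\pi)$. Since $\Pi_C$ is 1-Lipschitz, $\Pi_C\,\mu_1(\cdot;s^k)\to f$ in $L^2(\pi)$. The laws of $Y$ therefore converge to $\nu$ in $W_2$.

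### C.2 Proof of Theorem 6

Let $\gamma=\mathcal N(0,\sigma^2I_d)$ and $\mathcal C:=\{\nu*\gamma:\nu\in\mathcal P_2(C)\}$. This class is convex and contains $\mathcal G$.

**Part (i).** If $\nu$ gives mass at least $1/2$ to the ball of radius $R$ about the origin, then
$$\tfrac12e^{-(|x|+R)^2/2\sigma^2}\le(2\pi\sigma^2)^{d/2}(\nu*\gamma)(x)\le1.$$
Let $\nu_k\to\nu$ in $W_2$, and put $p_k=\nu_k*\gamma$ and $p=\nu*\gamma$. By tightness, the display holds with a common $R$ for all the densities $p_k$, $p$ and $q_i$. Hence, for some constant $c$,
$$|p_k\log(p_k/q_i)|\le c\,(1+|x|^2)\,p_k.$$
We have $p_k\to p$ pointwise and $\int(1+|x|^2)p_k\to\int(1+|x|^2)p$. Generalized dominated convergence gives $K_i(p_k)\to K_i(p)<\infty$.

The divergence vectors of $\mathcal G$ are thus dense in those of $\mathcal C$. The two classes have the same $g$, $D$ and $B$, and
$$P_{\mathcal C}(b)\le P_{\mathcal G}(b)\le P_{\mathcal C}(b+\delta\mathbf 1)\qquad(\delta>0).$$
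Apply (2) to $\mathcal C$ at $b+\delta\mathbf 1$, and let $\delta\to0$ using continuity of $D$ on $B$. This gives
$$P_{\mathcal G}(b)\le\max\{D(b),\,D(b+\kappa\mathbf 1)-\kappa\}.$$
The bound (3) and Theorem 2(ii)–(iii) follow as before.

Under condition (i) of Theorem 2, the right derivative of $t\mapsto D(b+t\mathbf 1)$ is below $1$ at $0$. It is right-continuous, so it is also below $1$ at small $\delta>0$. The argument in Appendix B.3 gives $P_{\mathcal C}(b+\delta\mathbf 1)=D(b+\delta\mathbf 1)$, and we again let $\delta\to0$. The last assertion of Theorem 2 uses only $P(b)=D(b)$.

**Part (ii).** We verify Corollary 1(b) for $\mathcal C$. Let $Q_i$ be the path law under $s_i$. Put $\xi_t=\eta_t(s_i-s_0)(x_t,t)/\sigma_t$, so that $|\xi_t|\le M$ for some $M$. Under $Q_0$,
$$\frac{dQ_i}{dQ_0}=\exp\sum_{t=1}^T\Big(\xi_t^\top z_t-\tfrac12|\xi_t|^2\Big),$$
where $z_t$ is standard Gaussian and independent of $x_t,\dots,x_T$. Successive conditioning gives, for $r\ge1$,
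$$\mathbb E_{Q_0}\Big(\frac{dQ_i}{dQ_0}\Big)^r\le e^{Tr(r-1)M^2/2}.$$
The density $dq_i/dq_0$ is the conditional expectation of $dQ_i/dQ_0$ given $x_0$. By Jensen's inequality it satisfies the same bound.

It remains to show that $K_0$ is unbounded on $\mathcal C$. Let $E_y$ be the ball about $y$ that has mass $1/2$ under $\delta_y*\gamma$. Data processing gives
$$K_0(\delta_y*\gamma)\ge\tfrac12\log\frac1{q_0(E_y)}-\log2,$$
which tends to infinity as $|y|\to\infty$. Condition (iii) of Theorem 2 therefore holds, and part (i) gives the claim.

**Part (iii).** Let $v_0,\dots,v_m$ be the vertices of $C$. They satisfy $|v_j|=1$, $\sum_jv_j=0$ and $v_j^\top v_k=-1/m$ for $j\ne k$. Set
$$a_0=\frac{v_0}{m^2},\qquad a_i=-\frac{v_i}{m\Lambda}\quad(i\in[m]),\qquad\lambda=\frac\Lambda m\mathbf 1.$$
All $a_i$ lie in $C$, since $-v_i/m$ is the centroid of a facet. Also $a_0=\sum_{i\ge1}\lambda_ia_i$. Choosing $s_i(x,1)=(\sqrt{\alpha_1}a_i-x)/\eta_1$ gives $q_i=\mathcal N(a_i,\sigma^2I_d)$.

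Let $Y\sim\nu$ have mean $\bar y$, and write $I(\cdot\,;\cdot)$ for mutual information. Then
$$K_i(\nu*\gamma)=\frac{\mathbb E|Y-a_i|^2}{2\sigma^2}-I(Y;Y+\sigma z_1)=c_i-\frac{a_i^\top\bar y}{\sigma^2}-J(\nu),$$
where
$$c_i:=\frac{1+|a_i|^2}{2\sigma^2},\qquad J(\nu):=\frac{1-\mathbb E|Y|^2}{2\sigma^2}+I(Y;Y+\sigma z_1)\ge0.$$
Note that $J$ vanishes at the point masses on the vertices. Taking $b_i=c_i$ yields
$$K_0-c_0=(\Lambda-1)J+\lambda^\top(K-b).\tag{6}$$
In particular, $\lambda^\top b+g(\lambda)=c_0$.

*Upper bound.* For small $\sigma$ and all $t\in[0,\kappa+1]$, the point $-tm^2\Lambda\sigma^2v_0$ lies in $C$. The ensemble of the models $\delta_{v_j}*\gamma$ with this mean has $\bar K=b+t\mathbf 1$ and $\bar K_0=c_0+\Lambda t$. Hence $D(b+t\mathbf 1)=c_0+\Lambda t$, and $\lambda$ is optimal at these thresholds.

The ensemble at $t=\kappa+1$ shows that $b+\kappa\mathbf 1\in B$. By Lemma 2, its mixture is strictly feasible at $b$, and by density so is some member of $\mathcal G$. The bound (3) gives $P(b)-D(b)\le(\Lambda-1)\kappa$.

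*Lower bound.* Choose feasible models $\nu_\sigma*\gamma\in\mathcal G$ with $K_0\le P(b)+\sigma$. Both terms on the right of (6) are nonnegative, so by the upper bound both stay bounded as $\sigma\to0$. Boundedness of $J$ gives $\mathbb E|Y|^2\to1$. Boundedness of $K_i-b_i+J$ gives $a_i^\top\bar y\to0$ for $i\in[m]$. These $a_i$ span $\mathbb R^m$, so $\bar y\to0$.

Every weak limit point of $\nu_\sigma$ is therefore supported on the vertices and has mean zero. It must be the uniform law on the vertices. Thus $(Y,Y+\sigma z_1)$ converges in law to $(U,U)$, where $U$ is uniform on $m+1$ points.

Relative entropy is jointly lower semicontinuous under weak convergence (Posner, 1975), so mutual information is lower semicontinuous as well. Therefore
$$\liminf_{\sigma\to0}J(\nu_\sigma)\ge I(U;U)=\kappa.$$
By (6), $\liminf_{\sigma\to0}\big(P(b)-D(b)\big)\ge(\Lambda-1)\kappa$, which matches the upper bound. ∎
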